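# Lower bound for the number of iterations in semidefinite hierarchies for Hadamard matrices and equiangular tight frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard matrices, symmetric conference matrices and real equiangular tight frames are described by quadratic equations in $\pm1$ variables, which often have no solution for arithmetic reasons. We show that the Lasserre hierarchy in these variables needs polynomially many iterations to detect this. For Hadamard and symmetric conference matrices of any order $n$, the relaxation of order $t$ is feasible whenever $t\le n^{1/32}/128$. For frames of $n$ vectors in $\mathbb R^d$ with $\min(d,n-d)\ge n^{5/6+\delta}$, $\delta>0$, it is feasible whenever $t\le n^{\delta/16}/128$.

## 1. Introduction

**1.1. Preamble.** A *Hadamard matrix* of order $n$ is a matrix $H\in\{\pm1\}^{n\times n}$ with $HH^T=nI$. Its columns are $n$ cuts of $K_n$ whose average is the center of the cut polytope. For $n>2$, such a matrix can exist only if $4$ divides $n$, and the Hadamard conjecture asserts that there is no other obstruction.

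A *Seidel matrix* is a symmetric matrix with zero diagonal and entries $\pm1$ elsewhere. We study the equation
$$S^2=\theta S+(n-1)I \tag{1}$$
for a Seidel matrix $S$ of order $n$, where $\theta\in\mathbb R$ is given. Its solutions are the regular two-graphs (see Brouwer and Haemers 2012). They include the following objects.

- For $\theta=-2$, the matrix $S+I$ is a Hadamard matrix.
- For $\theta=0$, $S$ is a *symmetric conference matrix*. Then $n-1$ must be a sum of two squares (van Lint and Seidel 1966).
- For $\theta=(n-2d)\sqrt{(n-1)/(d(n-d))}$, $S$ gives the signs of the inner products in a real *equiangular tight frame* of $n$ vectors in $\mathbb R^d$. If $1<d<n-1$ and $n\ne2d$, then $\sqrt{d(n-1)/(n-d)}$ must be an odd integer (Sustik et al. 2007).

The hierarchy of Lasserre (2001) eventually detects every infeasible system in $\pm1$ variables. We ask whether a few iterations suffice to recover these obstructions, or to find new ones.

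The results of Grigoriev (2001) and Laurent (2003) answer this for a single orthogonality relation. For odd $n$, about $n/2$ iterations are needed to see that $n$ signs cannot add up to zero. Laurent deduced the lower bound $\lceil n/2\rceil$ for the cut polytope of $K_n$, which Fawzi et al. (2016) showed to be exact. Potechin (2017) extended this type of argument to other symmetric counting principles. These bounds do not pass to (1), because its $\binom n2$ relations overlap and might together be much easier to refute than any one of them.

Other lower bounds concern an unknown sign *vector* and a given matrix, either random or suitably incoherent (Bandeira and Kunisky 2018, Mohanty et al. 2019, Ghosh et al. 2020, Kunisky 2020). Closer to our question, Sarkar (2026) obtains a degree four lower bound for mutually unbiased bases, and Kunisky and Yu (2026) study principles of linear algebra. We know of no earlier lower bound growing with $n$ for (1) or for the full Hadamard system.

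Our main result is that the relaxation of (1) of order $t$ is feasible whenever
$$t\le\frac1{128}\min\Bigl\{n^{1/32},\ \bigl(n^{7/12}/|\theta|\bigr)^{1/8}\Bigr\}.$$
No arithmetic assumption is made on $n$ or $\theta$. In this range the hierarchy therefore detects no obstruction at all, known or unknown. In particular, a fixed order of the hierarchy can exclude only finitely many orders of Hadamard matrices. The constants are large, so the result is of asymptotic interest.

We state the results in §1.2 and reduce them in §1.3 to the existence and positivity of one linear functional. Both are proved in Section 2. Section 3 gives the consequences for sums of squares and for branch-and-bound. The Appendix computes some moments and discusses the limits of the result.

**1.2. Semidefinite relaxations for sign matrices.** Consider a system of polynomial equations $q=0$, $q\in\mathcal Q$. Let $I_m$ be the span of the products $qg$ with $q\in\mathcal Q$ and $\deg q+\deg g\le m$. A *pseudo-solution of order $t$* is a linear functional $\ell$ on the polynomials of degree at most $2t$ such that
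$$\ell(1)=1,\qquad \ell(I_{2t})=0,\qquad \ell(f^2)\ge0\quad\text{if }\deg f\le t.$$
These are the feasible points of the Lasserre relaxation of order $t$. The last condition says that the moment matrix of order $t$ is positive semidefinite.

For (1), the variables are $x_{ij}=x_{ji}$ for $i\ne j$ in $[n]=\{1,\dots,n\}$. We put $x_{ii}=0$ and $S=(x_{ij})$. The equations are
$$x_{ij}^2-1+\delta_{ij}=0,\qquad (S^2)_{ij}-\theta x_{ij}-(n-1)\delta_{ij}=0\qquad(i,j\in[n]). \tag{2}$$

**Theorem 1.** *Let $n,t$ be positive integers and let $\theta\in\mathbb R$. If*
$$(128t)^8\max\{n^{-1/4},\,|\theta|n^{-7/12}\}\le1, \tag{3}$$
*then* (2) *has a pseudo-solution of order $t$.*

**Corollary 2.** *Let $t$ be a positive integer.*

(i) *If $t\le n^{1/32}/128$, the Hadamard system $h_{ij}^2=1$, $HH^T=nI$ has a pseudo-solution of order $t$. So does the conference matrix system, which is* (2) *with $\theta=0$.*

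(ii) *If $\delta>0$, $\min(d,n-d)\ge n^{5/6+\delta}$ and $t\le n^{\delta/16}/128$, the system* (2) *for an equiangular tight frame of $n$ vectors in $\mathbb R^d$ has a pseudo-solution of order $t$.*

(iii) *Let $\mu=k/2$ and $\lambda=(3k-v-1)/2$. If $t\ge3$ and* (3) *holds for $n=v+1$ and $\theta=v-1-2k$, the system*
$$a_{ij}^2=a_{ij},\qquad\sum_ja_{ij}=k,\qquad\sum_la_{il}a_{lj}=\lambda a_{ij}+\mu(1-a_{ij})\quad(i\ne j)$$
*for the adjacency matrix of a strongly regular graph on $v$ vertices has a pseudo-solution of order $\lfloor t/3\rfloor$.*

*Proof.* For (i), take $\theta=-2$ and substitute $H=S+I$, or take $\theta=0$. For (ii), we have $\theta^2\le n^2/\min(d,n-d)$, so $|\theta|n^{-7/12}\le n^{-\delta/2}$. Since necessarily $\delta\le1/6$, (3) holds.

For (iii), put $y_{ij}=x_{ni}x_{ij}x_{jn}$ and $a_{ij}=(1-y_{ij})/2$ for distinct $i,j\le v$. Then $\sum_jy_{ij}\equiv\theta$ modulo $I_3$, while $y_{ij}^2\equiv1$ and $\sum_{l\ne i,j}y_{il}y_{lj}\equiv\theta y_{ij}-1$ modulo $I_6$. So this cubic substitution maps the linear equations into $I_3$ and the quadratic ones into $I_6$. □

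If $n>2$ and $4\nmid n$, then $O(n)$ iterations suffice for the Hadamard system (see Section 3). We expect this to be the true order of magnitude.

**Conjecture 3.** *There is $c>0$ such that the Hadamard system of order $n$ has a pseudo-solution of every order $t\le cn$.*

**1.3. Method of proof for Theorem 1.** Write $\partial_{ij}=\partial/\partial x_{ij}$ and $\partial_{ii}=0$. We use the Fischer inner product, in which distinct monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. The adjoint of $\partial_{ij}$ is then multiplication by $x_{ij}$.

Let $J$ be the ideal generated by the leading forms $x_{ij}^2$ and $(S^2)_{ij}$ of (2). Its orthogonal complement consists of the *harmonic* polynomials, defined by
$$\partial_{ij}^2h=0,\qquad\sum_k\partial_{ik}\partial_{kj}h=0\qquad(i,j\in[n]). \tag{4}$$
Harmonic polynomials are multilinear, and their derivatives and homogeneous parts are harmonic. By induction on the degree, every polynomial $f$ of degree at most $m$ can be written as
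$$f=h+g,\qquad h\text{ harmonic},\quad\deg h\le m,\quad g\in I_m. \tag{5}$$
Here the degree $m$ part of $h$ is the harmonic projection of the degree $m$ part of $f$.

The signed permutations $x_{ij}\mapsto s_is_jx_{\pi(i)\pi(j)}$, with $s\in\{\pm1\}^n$, preserve all these objects. The word *invariant* will refer to this group.

**Proposition 4.** *If $2t\le n$, there is an invariant functional $\ell$ on the polynomials of degree at most $2t$ such that $\ell(I_{2t})=0$ and $\ell(h)=h(0)$ for every harmonic $h$ in its domain.*

**Theorem 5.** *If* (3) *holds, this functional satisfies $\ell(h^2)\ge\frac12\|h\|^2$ for every harmonic $h$ of degree at most $t$.*

Theorem 1 follows, since (3) implies $2t\le n$, and (5) with $m=t$ gives $\ell(f^2)=\ell(h^2)$.

To prove Theorem 5, we represent $\ell$ by a polynomial $U$ and expand $\log U$ in a basis indexed by graphs. These graphs are generated by three local operations. The main step is to find a graph parameter that grows slowly under the operations (Proposition 10) and also bounds the contribution of a graph to $\ell(h^2)$ (Lemma 12).

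Several tools are borrowed. Harmonic polynomials were used to analyze moment matrices by Kunisky (2020), and by Kunisky and Moore (2022) for Laurent's matrix. Graph polynomials are standard (Lovász 2012), and Lemma 12 uses an elementary estimate of the kind familiar for graph matrices (Ahn et al. 2016). Lemma 7 is a diamond lemma argument (Bergman 1978). The operators $x_{ij}+\partial_{ij}$ and the passage to the logarithm come from classical Wick calculus and cumulant expansions.

## 2. Proofs of Proposition 4 and Theorem 5

A *graph* will mean a loopless multigraph in which all degrees are even and positive. The empty graph is allowed. For a graph $F$, set
$$[F]=\sum_{\varphi:V(F)\to[n]}\ \prod_{ab\in E(F)}x_{\varphi(a)\varphi(b)}.$$
If an operation on $F$ creates a loop, the resulting term is zero. If it creates an isolated vertex, that vertex is replaced by a factor $n$. Call $F$ *reducible* if it has two parallel edges or a vertex of degree $2$.

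**2.1. Constructing the functional.** The equations (2) give two *reductions*, each of which lowers the number of edges.

(R1) If $e,e'$ are parallel edges with ends $a,b$, replace $F$ by $(F-e-e')-(F-e-e')/ab$.

(R2) If $y$ has degree $2$ and neighbors $a,b$, possibly equal, replace $F$ by $\theta\,(F-y+ab)+(n-1)\,(F-y)/ab$.

Here $/ab$ denotes identification of $a$ and $b$, and the results are formal linear combinations of graphs. A *relation* is the difference between $[F]$ and the polynomial of one of its reductions.

**Lemma 6.** *Let $m\le n$.*

(i) *The polynomials $[F]$, where $F$ ranges over the isomorphism classes of graphs with $m$ edges, form a basis of the invariant forms of degree $m$.*

(ii) *The reducible ones span the invariant forms of degree $m$ in $J$.*

(iii) *The invariant part of $I_m$ is spanned by the relations of graphs with at most $m$ edges.*

*Proof.* Averaging a monomial over the group gives zero unless its multigraph $F$ has even degrees. In that case it gives a nonzero multiple of the sum defining $[F]$, restricted to injective maps $\varphi$. Möbius inversion over the partitions of $V(F)$ relates the injective and unrestricted sums by a unitriangular transformation. As $|V(F)|\le m\le n$, this proves (i).

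Now apply the same averaging and inversion to the product of a monomial and a polynomial in (2), leaving the summation index inside $(S^2)_{ij}$ unrestricted. The result is a combination of relations. Conversely, each relation of a graph with at most $m$ edges lies in $I_m$. This proves (iii). The same argument for the leading forms proves (ii). □

**Lemma 7.** *Let $m\le n$. The space of invariant polynomials of degree at most $m$ is the direct sum of the invariant part of $I_m$ and the span of the irreducible $[F]$ with at most $m$ edges.*

*Proof.* It suffices to show that reducing a graph as far as possible gives a result independent of the choices made. This defines a projection onto the span of the irreducible graphs, whose kernel is spanned by the relations. By induction on the number of edges, we need only check that any two first steps can be continued to a common expression.

Suppose the two steps use disjoint pairs of edges. Performing them in either order then amounts to performing both at once. This is consistent with discarding terms that have loops. Indeed, a loop created by the first step survives the second, unless the second is (R1) applied to two loops, in which case its two terms cancel.

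If the steps share an edge, there are three cases.

- Two steps (R1) act on the same set of parallel edges. The results are isomorphic.
- A step (R1) and a step (R2) act on the two parallel edges at a vertex $y$ of degree $2$. Both give $(n-1)(F-y)$.
- Two steps (R2) act at adjacent vertices. If these vertices form a component, both steps replace it by the factor $n(n-1)$. Otherwise, both replace a path of length $3$, whose ends may coincide, by $\theta$ times a path of length $2$ plus $n-1$ times an edge. □

*Proof of Proposition 4.* Work with invariant polynomials of degree at most $2t$. By averaging (5), each is the sum of an invariant harmonic polynomial and an invariant element of $I_{2t}$. By Lemma 6, the dimension of the invariant harmonic polynomials equals the number of irreducible graphs. By Lemma 7, the decomposition is therefore unique. Define $\ell(f)$ to be the constant term of the harmonic part of the group average of $f$. □

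**2.2. Deriving an equation for the logarithm.** From now on, assume (3). A subscript $m$ on a polynomial denotes its homogeneous part of degree $m$.

The operators $X_{ij}=x_{ij}+\partial_{ij}$ are symmetric and commute with each other. The map $f\mapsto f(X)1$ preserves leading forms, so it is a bijection on the polynomials of degree at most $m$, for every $m$. Hence there is a unique polynomial $U$ of degree at most $2t$ with
$$\ell(f)=\langle U,f(X)1\rangle\qquad(\deg f\le2t). \tag{6}$$

The polynomial $U$ is invariant, and $U_0=1$. For harmonic $h$ we have $h(X)1=h$, so $U-1\in J$ by Proposition 4. Let $D$ be the graph consisting of two parallel edges. There is no graph with one edge, and $D$ is the only one with two. Since $\langle U,x_{ij}^2\rangle=\ell(x_{ij}^2-1)=0$ for $i\ne j$, it follows that $U_1=U_2=0$.

Let $G=G_3+\dots+G_{2t}$ be the formal series $\log U$, truncated at degree $2t$. Each $G_m$ is invariant and lies in $J$. By Lemma 6, *it is a combination of reducible graphs*. Put $\Gamma=\frac14[D]+G$, so that $\partial_{ij}\Gamma=x_{ij}+\partial_{ij}G$.

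With all indices ranging over $[n]$, define
$$\mathcal Nf=\sum_{i,j}x_{ij}^2\,\partial_{ij}^2f+\frac1n\sum_{i,j,k}(S^2)_{ij}\,\partial_{ik}\partial_{kj}f,\qquad \mathcal Tf=\frac\theta n\sum_{i,j}(S^2)_{ij}\,\partial_{ij}f,$$
$$\mathcal B(f,g)=\sum_{i,j}x_{ij}^2\,\partial_{ij}f\,\partial_{ij}g+\frac1n\sum_{i,j,k}(S^2)_{ij}\,\partial_{ik}f\,\partial_{kj}g.$$

**Lemma 8.** *For $3\le m\le2t$,*
$$\mathcal NG_m=\mathcal T\Gamma_{m-1}-\sum_{a+b=m}\mathcal B(\Gamma_a,\Gamma_b). \tag{7}$$

*Proof.* Let $q$ be a polynomial in (2). If $\deg f\le2t-2$, then $\langle q(X)U,f(X)1\rangle=\ell(qf)=0$. So $q(X)U$ vanishes in degrees at most $2t-2$, and the same holds for $e^{-G}q(X)e^G$. In these degrees we obtain
$$\partial_{ij}^2G=-(\partial_{ij}\Gamma)^2,\qquad\sum_k\partial_{ik}\partial_{kj}G=\theta\,\partial_{ij}\Gamma-\sum_k\partial_{ik}\Gamma\,\partial_{kj}\Gamma.$$
Multiply the first identity by $x_{ij}^2$ and the second by $(S^2)_{ij}/n$, and sum over $i,j$. □

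To describe (7) in terms of graphs, we need three operations. An *arc* is an edge with an orientation. Let $e=(a,u)$ and $e'=(b,v)$ be arcs on distinct edges.

- A *subdivision* replaces $e$ by a path of length $2$ through a new vertex $y$.
- A *fold*, defined when $e,e'$ are not parallel, identifies $a$ with $b$ and $u$ with $v$. Both edges are kept.
- A *detour* is defined when $u,v$ are distinct and nonadjacent, or when $u=v$ has degree at least $4$. It deletes $e$ and $e'$, identifies $u$ and $v$ into a vertex $u^*$, and adds a new vertex $y$ with edges to $a$ and $b$. Optionally, it then identifies $a$, or $b$, or both, with $u^*$.

**Lemma 9.** (i) *$\mathcal T[F]$ is a sum over the arcs of $F$. Each arc contributes $\frac\theta n([F']-[F''])$, where $F'$ is a subdivision of $F$ and $F''$ is a fold of $F'$.*

(ii) *$\mathcal N[F]$ is a sum over ordered pairs of arcs $e=(a,u)$, $e'=(b,v)$ on distinct edges. The contribution of a pair to the first part of $\mathcal N$ is $[F]$ if $(a,u)=(b,v)$, and otherwise it is zero or the polynomial of a fold. Its contribution to the second part is*

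- *zero, if $u$ and $v$ are adjacent;*
- *$\frac1n\bigl((n-2)[F]+[F/ab]\bigr)$, if $u=v$ has degree $2$; here $F/ab$ is $F$ or a fold of $F$;*
- *$\frac1n$ times a signed sum of the polynomials of four detours, in all other cases.*

(iii) *$\mathcal B([F_1],[F_2])$ is given by* (ii) *for the disjoint union of $F_1$ and $F_2$, with $e$ restricted to $F_1$ and $e'$ to $F_2$.*

*Proof.* The derivative $\partial_{ij}[F]$ is a sum over arcs $(a,u)$. In each term, the edge is removed, $\varphi(a)=i$ and $\varphi(u)=j$ are imposed, and a factor $1-\delta_{ij}$ is inserted. Expanding this factor gives (i).

In the first part of $\mathcal N$, multiplication by $x_{ij}^2$ restores both edges and absorbs the inserted factors. In the second part, $u$ and $v$ receive the same label $k$, and the inserted factor is $(1-\delta_{ik})(1-\delta_{jk})$. If $u,v$ are adjacent, this factor vanishes or a loop appears. If $u=v$ has degree $2$, summing the factor over $k$ gives $n-2+\delta_{ij}$. Otherwise, its expansion gives the four detours. The same computation proves (iii). □

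**2.3. Identifying a slowly growing graph parameter.** Let $W\subseteq V(F)$. Call a vertex of $W$ *light* if its degree is $2$, and *heavy* otherwise. Vertices outside $W$ are neither light nor heavy.

A *bundle* is the set of all edges between two adjacent vertices. An edge is *simple* if it is alone in its bundle. The *rate* of a bundle is $0$ if it has no end in $W$, is $2$ if it has a light end, and is $4$ otherwise. Define:

- $w$, the number of light vertices plus $6$ times the number of heavy vertices;
- $\nu$, the largest size of a matching consisting of simple edges with two light ends;
- $c$, the sum over all bundles $B$ of $\operatorname{rate}(B)\,(|B|-1)$.

Set
$$\Phi(F,W)=w+2\nu-c,\qquad\Phi(F)=\max_W\Phi(F,W).$$
The parameter $\Phi$ is additive over disjoint unions, and $\Phi(D)=0$.

**Proposition 10.** *Let $F'$ be a loopless graph obtained from $F$ by one operation. Then $\Phi(F')-\Phi(F)$ is at most $0$ for a fold, at most $5$ for a subdivision, and at most $9$ for a detour.*

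*Proof.* Fix $W'\subseteq V(F')$ and a largest matching of the prescribed kind for $(F',W')$. Let $W$ consist of the vertices of $F$ whose images lie in $W'$. We bound $\Phi(F',W')-\Phi(F,W)$. Observe that identifying two vertices raises $w$ by $4$ if both are light, and otherwise does not raise it.

*Folds.* Light vertices of $F'$ were not involved in an identification. Hence the matching of $F'$ is also admissible in $F$. Each bundle of $F'$ is a union of bundles of $F$, and its rate is at least each of their rates. Thus $\nu$ does not increase and $c$ does not decrease. We must compensate for a possible increase of $w$ by $4$ or $8$.

Suppose exactly one identification joins two light vertices, say $a$ and $b$. The bundle containing $e,e'$ meets $W'$ and unites at least two old bundles. If its rate is $4$, then $c$ increases by at least $4$. If its rate is $2$, then $c$ increases by at least $2$, and $u=v$ is light. In that case $e$ is a simple edge of $F$ with light ends, and neither end is covered by the matching of $F'$. Adding $e$ to this matching shows that $2\nu$ decreases by at least $2$.

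Suppose both identifications join light vertices. The new bundle has rate $4$, and uniting the bundles of $e$ and $e'$ adds $4$ to $c$. If $e$ is simple in $F$, it can be added to the matching as before. If not, its bundle has two edges and its rate rises from $2$ to $4$. Either way we gain a further compensation of $2$. The same holds for $e'$, which is disjoint from $e$, giving $8$ in total.

*Subdivisions.* The new vertex adds at most $1$ to $w$. If $e$ has no light end, then $c$ decreases by at most $4$ and $\nu$ does not increase. If $e$ has a light end, then $c$ decreases by at most $2$. Also $\nu$ increases by at most $1$, since a matching has at most one edge inside $\{a,u,y\}$. The total is at most $5$.

*Detours.* Consider first three possible gains: the decrease of $c$ caused by deleting $e,e'$, computed at the old rates; the increase of $w$ caused by the optional identifications; and $2$ for a matching edge at $y$. We claim that they add up to at most $8$.

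If $a\ne b$, we charge at most $4$ to each of $e,e'$. We give the argument for $e$.

- If $a$ is identified with $u^*$, then $e$ was simple, because $F'$ has no loop. The resulting vertex is not light. The only gain is at most $4$ from the identification.
- If $ya$ is a matching edge, then $a$ is light. Deleting $e$ gains at most $2$, and the matching edge gains $2$.
- Otherwise, the only gain is at most $4$ from deleting $e$.

If $a=b$, the edges at $y$ are parallel, so $y$ is unmatched. Without the optional identification, the deletions gain at most $8$. With it, $e$ and $e'$ were the only edges from $a$ to $\{u,v\}$. Their deletion then gains at most $4$, and the identification gains at most $4$. This proves the claim.

It remains to account for $u^*$ and for the contribution of $y$ to $w$, which is at most $1$. All other vertices of $F'$ keep their degrees, and matching edges avoiding $y$ and $u^*$ are admissible in $F$. Forming $u^*$ before the optional identifications does not raise $w$. If $u^*$ is not light in $F'$, it is unmatched and no rate decreases. The total gain is then at most $8+1=9$.

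If $u^*$ is light in $F'$, no optional identification was made, and there are two cases.

- The vertex $u=v$ had degree $4$. Then $w$ decreases by at least $4$, counting $y$. A matching edge at $u^*$ gains at most $2$, and lowered rates at $u^*$ gain at most $2$. The total is at most $8-4+4=8$.
- The vertices $u,v$ were distinct and light. Then $w$ does not increase and no rate decreases. The deletions gain at most $2$ each, and $\nu$ increases by at most $2$. The total is at most $8$. □

**2.4. Bounding the logarithm.** Put $R=(128t)^2$. Condition (3) says that
$$R^4n^{-1/4}\le1,\qquad R^4|\theta|n^{-7/12}\le1. \tag{8}$$
Let $s(F)$ be the number of bundles of $F$. Put $\sigma(F)=s(F)$ if $s(F)\ge2$, and $\sigma(F)=0$ otherwise. Using Lemma 6, define a norm on the invariant polynomials of degree at most $2t$ by
$$\Bigl\|\sum_Fc_F[F]\Bigr\|_*=\sum_F|c_F|\,\omega(F),\qquad\omega(F)=n^{\Phi(F)/12}R^{\sigma(F)}.$$

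**Lemma 11.** *For $3\le m\le2t$, we have $\|G_m\|_*\le(20\sqrt t)^m$.*

*Proof.* A fold lowers $s$, and hence $\sigma$, by at least $1$. A subdivision or a detour raises $s$ by at most $2$, and hence $\sigma$ by at most $3$. By Proposition 10, the three operations multiply $\omega$ by at most
$$R^{-1},\qquad n^{5/12}R^3,\qquad n^{3/4}R^3,$$
respectively.

Let $F$ be reducible with $m\le2t$ edges. By Lemma 9, $\mathcal N[F]=\lambda_F[F]+g$, where $g$ collects the folds and detours. We have $\lambda_F\ge1$, because a pair of parallel edges contributes at least $1$, and a vertex of degree $2$ contributes at least $2(n-2)/n$. There are at most $4m^2$ pairs of arcs. By (8), each contributes at most $5\omega(F)/R$ to $\|g\|_*$. Hence $\|g\|_*\le80t^2\omega(F)/R\le\omega(F)/2$. As $G_m$ is a combination of reducible graphs,
$$\|G_m\|_*\le2\|\mathcal NG_m\|_*. \tag{9}$$

In the same way, $\|\mathcal Tf\|_*\le4a\|f\|_*/R$ for an invariant form $f$ of degree $a<2t$.

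Next consider an operation that uses one arc of $F_1$ and one arc of $F_2$. A fold gives $s\le s(F_1)+s(F_2)-1$, and hence $\sigma\le\sigma(F_1)+\sigma(F_2)$. A detour gives $\sigma\le\sigma(F_1)+\sigma(F_2)+4$. So for invariant forms $f,g$ of degrees $a,b$ with $a+b\le 2t$,
$$\|\mathcal B(f,g)\|_*\le4ab\,(1+4R^4n^{-1/4})\,\|f\|_*\|g\|_*\le20ab\,\|f\|_*\|g\|_*.$$

Set $p_m=m\|\Gamma_m\|_*$. Then $p_2=1/2$, and (7) and (9) give
$$p_m\le p_{m-1}+80t\sum_{a+b=m}p_ap_b\qquad(3\le m\le2t).$$
Let $\xi=1/(20\sqrt t)$ and $P_m=\sum_{a\le m}p_a\xi^a$. Then $P_m\le\xi^2/2+\xi P_{m-1}+80tP_{m-1}^2$. Since $\frac12+\frac1{20}+\frac15<1$, induction gives $P_m\le\xi^2\le1$. Thus $\|G_m\|_*\le p_m\le\xi^{-m}$. □

**2.5. Proving positivity on the harmonic polynomials.** For a polynomial $f$, let $\beta_{a,b}(f)$ be the least constant such that
$$|\langle f,hh'\rangle|\le\beta_{a,b}(f)\sqrt{a!\,b!}\;\|h\|\,\|h'\|$$
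for all harmonic forms $h,h'$ of degrees $a,b$. Define the seminorm
$$\beta(f)=\sum_{a,b\ge0}t^{(a+b)/2}\beta_{a,b}(f).$$

**Lemma 12.** *If $F$ has $m\ge3$ edges, then $\beta([F])\le(8t/R)^{m/2}\,\omega(F)$.*

*Proof.* Let $a+b=m$. By the Leibniz rule,
$$\langle[F],hh'\rangle=\sum_{(A,B)}\ \sum_\varphi\ (\partial_{\varphi(A)}h)\,(\partial_{\varphi(B)}h').$$
Here $(A,B)$ ranges over the partitions of $E(F)$ into two color classes of sizes $a,b$, and $\partial_{\varphi(A)}=\prod_{uv\in A}\partial_{\varphi(u)\varphi(v)}$. By (4), the inner sum vanishes if two parallel edges have the same color. It also vanishes if the two edges at a vertex of degree $2$ have the same color.

Consider any other coloring. Every bundle has at most two edges, so $\sigma(F)\ge m/2$. Let $W$ be the set of vertices that meet only one color. These vertices are heavy and meet only simple edges. Therefore $\Phi(F)\ge6|W|$.

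The sum of the squares of the derivatives of $h$ of order $a$, taken over all sequences of $a$ ordered pairs, is $2^aa!\|h\|^2$. Hence
$$\sum_\varphi(\partial_{\varphi(A)}h)^2\le n^{r}\,2^aa!\,\|h\|^2,$$
where $r$ is the number of vertices that meet only $B$. The analogous bound holds for $h'$. By the Cauchy–Schwarz inequality, the inner sum has absolute value at most $n^{|W|/2}2^{m/2}\sqrt{a!\,b!}\,\|h\|\|h'\|$.

Finally, $n^{|W|/2}\le n^{\Phi(F)/12}\le R^{-m/2}\omega(F)$, and there are $2^m$ colorings in all. □

**Lemma 13.** *For all polynomials $f,g$, we have $\beta(fg)\le\beta(f)\beta(g)$.*

*Proof.* Associate with a form $h$ of degree $a$ the symmetric tensor $\hat h=(\partial_{e_1}\cdots\partial_{e_a}h)/\sqrt{a!}$, indexed by sequences of $a$ variables. Its Euclidean norm is $\|h\|$. Let $\mathcal H_a$ be the space of tensors of harmonic forms. Since derivatives of harmonic forms are harmonic, $\mathcal H_{a+a'}\subseteq\mathcal H_a\otimes\mathcal H_{a'}$.

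Write $f(x+x')=\sum_{a,b}f^{a,b}(x^{\otimes a},x'^{\otimes b})$, where the $f^{a,b}$ are bilinear forms on symmetric tensors. Then $\langle f,hh'\rangle=\sqrt{a!\,b!}\,f^{a,b}(\hat h,\hat h')$. So $\beta_{a,b}(f)$ is the operator norm of $f^{a,b}$ on $\mathcal H_a\times\mathcal H_b$.

On symmetric tensors, $(fg)^{a,b}=\sum_{a',b'}f^{a',b'}\otimes g^{a-a',b-b'}$. Operator norms are multiplicative under tensor products. Hence
$$\beta_{a,b}(fg)\le\sum_{a',b'}\beta_{a',b'}(f)\,\beta_{a-a',b-b'}(g),$$
and the lemma follows by summing. □

*Proof of Theorem 5.* By Lemmas 11 and 12,
$$\beta(G)\le\sum_{m\ge3}\bigl(3200t^2/R\bigr)^{m/2}\le\sum_{m\ge3}2^{-m}=\frac14.$$
Since $U$ is a truncation of $e^G$, Lemma 13 gives $\beta(U-1)\le e^{1/4}-1<\frac12$.

Let $h$ be harmonic of degree at most $t$. As $h$ is multilinear, $h(X)=\sum_K(\partial_Kh)\,\partial_K$, where $K$ ranges over the sets of variables. By (6),
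$$\ell(h^2)=\langle U,h(X)h\rangle=\|h\|^2+\sum_{a,b}\sum_K\bigl\langle U-1,\ \partial_Kh_{|K|+a}\cdot\partial_Kh_{|K|+b}\bigr\rangle.$$
The two factors in each product are harmonic forms of degrees $a$ and $b$. Moreover,
$$\sum_K\|\partial_Kh_{|K|+a}\|^2=\sum_m\binom ma\|h_m\|^2\le\frac{t^a}{a!}\|h\|^2.$$
The Cauchy–Schwarz inequality in $K$ now gives
$$\bigl|\ell(h^2)-\|h\|^2\bigr|\le\beta(U-1)\,\|h\|^2\le\tfrac12\|h\|^2.$$
This proves Theorem 5, and with it Theorem 1. □

## 3. Algebraic interpretation

A *sum-of-squares refutation* of degree $2t$ is an identity $-1=\sum_if_i^2+g$ with $\deg f_i\le t$ and $g\in I_{2t}$. Applying a pseudo-solution of order $t$ to such an identity gives a contradiction. Thus, under (3), the system (2) has no refutation of degree $2t$.

Theorem 5 also shows that no new polynomial equation can be deduced in this way. Suppose that $\sum_if_i^2\in I_{2t}$ with $\deg f_i\le t$. Then the harmonic part of each $f_i$ in (5) vanishes, so each $f_i$ already lies in $I_t$.

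This strict positivity makes the lower bound stable under case distinctions.

**Proposition 14.** *Assume* (3)*, and let $0\le k<t$. If any $k$ variables in* (2) *are fixed to arbitrary signs, the resulting system has a pseudo-solution of order $t-k$.*

*Proof.* Let the added equations be $x_e=\varepsilon_e$ for $e\in A$, and put $p=\prod_{e\in A}(1+\varepsilon_ex_e)$. Each $(x_e-\varepsilon_e)p$ is a multiple of $x_e^2-1$. So the functional $f\mapsto\ell(p^2f)/\ell(p^2)$ has the required properties, provided $\ell(p^2)>0$. By (5) and Theorem 5, it suffices to find a harmonic form in which $\prod_{e\in A}x_e$ has a nonzero coefficient.

For each index $u$ occurring in $A$, choose a separate unused index $u'$. This is possible because $4k\le n$. Let $z_u\in\mathbb C^n$ have entry $1$ at $u$, entry $\sqrt{-1}$ at $u'$, and zeros elsewhere. Consider
$$h=\prod_{uv\in A}z_u^TSz_v.$$
Distinct factors use disjoint sets of variables, so $h$ is multilinear. The second equation in (4) holds because $z_u^Tz_v=0$ for all $u,v$, including $u=v$. The coefficient of $\prod_{e\in A}x_e$ in $h$ is $1$. The real part of $h$ is the required form. □

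Consider a proof that (2) is infeasible which branches on the variables and discards a branch when its relaxation of order at most $t/2$ is empty. Under (3), Proposition 14 shows that no branch is discarded at depth at most $t/2$. The proof therefore has at least $2^{t/2}$ cases. For conference matrices and the largest admissible $t$, this number is $2^{\Omega(n^{1/32})}$.

In the other direction, let $n>2$ with $4\nmid n$. Let $f$ be the sum of the squared inner products between the first three rows of $H$. Then $f>0$ on $\{\pm1\}^{3n}$, so $fg=1$ on this set for some multilinear $g$. Hence $1\in I_{3n+4}$ for the Hadamard system. For these $n$, the first empty relaxation has an order $t$ satisfying
$$\frac{n^{1/32}}{128}<t\le\Bigl\lceil\frac{3n}2\Bigr\rceil+2.$$

## Appendix: More on the functional $\ell$

**The first moments.** For $t\ge2$, invariance and (2) give
$$\ell(x_{12}x_{23}x_{31})=\frac\theta{n-2},\qquad\ell(x_{12}x_{23}x_{34}x_{41})=\frac{\theta^2-n+2}{(n-2)(n-3)}.$$
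Let $\theta=0$ and $y_k=x_{1k}x_{k2}$ for $k\ge3$. Denote by $a_{2r}$ the value of $\ell$ on a product of $2r$ distinct $y_k$. Since $\sum_ky_k\in I_2$,
$$(2r+1)a_{2r}+(n-2r-3)a_{2r+2}=0\qquad(4r+4\le2t).$$
This is the recursion defining the moment matrix of Laurent (2003), with $n-2$ in place of $n$. Thus $\ell$ realizes those moments on all pairs of rows simultaneously.

**The range of parameters.** The exponent $7/12=1-5/12$ in (3) comes from two numbers. A subdivision raises $\Phi$ by at most $5$, and a vertex that costs $\sqrt n$ in Lemma 12 contributes $6$ to $\Phi$. We do not claim that this exponent is optimal. In particular, we do not know whether Corollary 2(ii) extends to all $\min(d,n-d)\ge n^{1/2+\delta}$, which would nearly match the absolute bound $n\le d(d+1)/2$ for equiangular lines.

The proof also uses invariance under sign changes, which makes all degrees even. It does not cover designs whose density is bounded away from $1/2$, such as projective planes.
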